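\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\Reg}{\ifmmode\operatorname{Regular}\else\textnormal{\textsc{Regular}}\fi}
\newcommand{\DFA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bl}{\mathord{\ast}}

\begin{document}

\title{Two Words per Vertex: A Short Hardness Proof for Minimum Regular Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Hardness Proof for \Reg\ Explanations}
\institute{}
\maketitle

\begin{abstract}
A learning constraint solver justifies each value deletion by a set of earlier deletions, and it prefers this set to be small.
Zhu and Yang proved that, for the \Reg\ constraint, deciding whether such an explanation fits a given budget is NP-complete, even with unit weights and four variables.
Their proof takes its hardness from a theorem on vertex cover in 3-uniform 3-partite hypergraphs.
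We prove the same statement directly from vertex cover in ordinary graphs.
The automaton accepts one word per edge and two words per vertex, and the lower bound is a single use of $|A|+|B|=|A\cup B|+|A\cap B|$.
NP-hardness of the hypergraph problem becomes a consequence instead of an ingredient.
We also show that the problem is polynomial for at most three variables, and we shorten the correctness argument behind their exact dynamic program.
\end{abstract}

\section{Introduction}

In lazy clause generation, a propagator that deletes a value must name the facts that forced the deletion \cite{ohrimenko}.
For the \Reg\ constraint, which requires a sequence $X_1,\ldots,X_n$ to be accepted by a deterministic finite automaton (DFA) \cite{pesant}, the natural facts are earlier deletions $(X_i\neq v)$.
A sufficient set of them is called an explanation.

Zhu and Yang \cite{zhuyang} describe explanations as label cuts in the unfolded automaton.
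Their main complexity theorem \cite[Theorem~2]{zhuyang} states that the minimum-weight explanation problem is NP-complete, and remains so with unit weights and $n=4$.
The difficulty lies in the fixed length.
Only three positions are available besides that of the deleted value, and a word has one letter at each, so a hard instance must be arranged in three parts.
Zhu and Yang start from a hypergraph problem that already has these three parts and cite its hardness.

We obtain the three parts from an arbitrary graph $H$ on a vertex set $V$.
With a blank symbol $\bl$ that explanations cannot use, let the automaton accept
\[
  \bl uv\bl \quad\text{for each edge } uv,
  \qquad
  \bl v\bl v \ \text{ and }\ \bl\bl vv \quad\text{for each vertex } v.
\]
The shortest explanation for $(X_1\neq\bl)$ then has exactly $|V|+\tau(H)$ literals, where $\tau(H)$ is the size of a minimum vertex cover.
This proves their theorem in full (Theorem~\ref{thm:np}).
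The only outside result in the proof is the NP-completeness of graph vertex cover.

We also revisit the other two theorems of \cite{zhuyang}.
The label-cut description follows at once from the definitions; we prove it for completeness and claim no simplification.
In the exact dynamic program, one feasibility test can be dropped, which shortens the analysis.

\section{Background and Related Work}

\paragraph{The \Reg\ constraint.}
A DFA $\DFA=(Q,\Sigma,\delta,q_0,F)$ is given by its transition table, which may be partial.
An assignment satisfies $\Reg(X_1,\ldots,X_n,\DFA)$ if it spells a word accepted by $\DFA$.
For $S\subseteq Q$, we write $\delta(S,v)$ for the set of states reached from $S$ by the letter $v$.

\paragraph{Vertex cover.}
A vertex cover of a graph or hypergraph is a set of vertices meeting every edge.
We use Karp's theorem \cite{karp}: given a graph $H$ and an integer $b$, deciding whether $\tau(H)\le b$ is NP-complete.
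Vertex cover has been used before to prove that shortest explanations are hard to find, for example for decision trees \cite{audemard}.
That reduction has one variable per vertex, so it does not apply to fixed length.

\paragraph{Partite covers.}
Vertex cover in 3-uniform 3-partite hypergraphs was proved NP-hard by Ilie, Solis-Oba, and Yu \cite{ilie} and by Gottlob and Senellart \cite{gottlob}, using reductions from satisfiability.
Guruswami, Sachdeva, and Saket \cite{gss}, whom Zhu and Yang cite, study the inapproximability of partite covers.
Another classical source of hard tripartite instances is Poljak's observation that subdividing an edge twice raises $\tau$ by one \cite{poljak}.

\paragraph{Borrowed ideas.}
The trie automaton, the target in the first position, and dummy values that keep domains nonempty come from \cite{zhuyang}, as does the view of explanations as hitting sets.
In graph terms, our two vertex words replace a vertex by a path on three vertices.
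This operation is known as vertex splitting \cite{alekseev}, and it is the inverse of folding a vertex of degree two \cite{chen}.
Placing the edges between two copies of $V$ is familiar from Nemhauser and Trotter \cite{nt}.
Our contribution is to split all vertices at once, so that the three copies become the three free positions, and to analyze the result by one count.

\section{Explanations as Hitting Sets}

We use the model of \cite{zhuyang}.
Variable $X_i$ ranges over an initial domain $D_i^0\subseteq\Sigma$ and has a current domain $D_i\subseteq D_i^0$.
The target $(X_k\neq a)$ is the deletion of a value $a\in D_k$.
A \emph{label} $(i,v)$ stands for the literal $(X_i\neq v)$, and the allowed labels are
\[
  \calL=\{(i,v): 1\le i\le n,\ v\in D_i^0\setminus D_i\}.
\]
Each has a positive rational weight $w_{i,v}$.
A set $E\subseteq\calL$ is an \emph{explanation} if the constraint and the literals of $E$ together imply the target.

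\begin{definition}[Witness]
Put $Y_k=\{a\}$ and $Y_i=D_i^0$ for $i\neq k$.
A witness is an accepted word $x\in Y_1\times\cdots\times Y_n$.
A set $E$ of labels hits a word $x$ if $(i,x_i)\in E$ for some $i$.
\end{definition}

\begin{definition}[Label cut \cite{zhuyang}]
The directed multigraph $G_{k,a}$ has vertex set $(\{0,\ldots,n\}\times Q)\cup\{t\}$ and source $s=(0,q_0)$.
Whenever $v\in Y_i$ and $\delta(q,v)=q'$, an edge labeled $(i,v)$ leads from $(i-1,q)$ to $(i,q')$.
Unlabeled edges lead from $\{n\}\times F$ to $t$.
A set $E\subseteq\calL$ is a label cut if every $s$--$t$ path carries a label in $E$.
\end{definition}

\begin{proposition}
\label{prop:hit}
For $E\subseteq\calL$, the following are equivalent: $E$ is an explanation; $E$ hits every witness; $E$ is a label cut.
\end{proposition}

\begin{proof}
The witnesses are the solutions that violate the target, and a word violates a literal of $E$ exactly when $E$ hits it.
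This gives the first equivalence.
For the second, the $s$--$t$ paths are the runs of the witnesses followed by an edge to $t$, and the path of $x$ carries exactly the labels $(i,x_i)$.
\qed
\end{proof}

\section{Complexity and Algorithms}

\subsection{Minimum explanations}

\begin{theorem}[Zhu and Yang]
\label{thm:np}
It is NP-complete to decide, for a \Reg\ deletion and a budget $B$, whether some explanation has weight at most $B$.
The problem remains NP-hard when all weights are $1$ and $n=4$.
\end{theorem}

\begin{proof}
\textbf{Membership in NP.}
Guess $E$, add its weights, and test whether it is a label cut by one search in $G_{k,a}$.

\smallskip\noindent
\textbf{NP-hardness.}
Let $(H,b)$ be a vertex cover instance with vertex set $V$, and write each edge as $uv$ in an arbitrary order.
Add a fresh symbol $\bl$ to form $\Sigma=V\cup\{\bl\}$.
Take $D_1^0=\{\bl\}$ and $D_2^0=D_3^0=D_4^0=\Sigma$, and let all four current domains be $\{\bl\}$.
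Let $\DFA$ be the trie that accepts exactly the words
\[
  \bl uv\bl \quad(uv\text{ an edge}),
  \qquad
  \bl v\bl v,\ \ \bl\bl vv \quad(v\in V).
\]
Its states are the prefixes of these words, so it can be built in polynomial time.
The target is $(X_1\neq\bl)$, a valid deletion because $\bl\bl\bl\bl$ is rejected.
Use unit weights and $B=|V|+b$.

Here $\calL=\{2,3,4\}\times V$.
For $E\subseteq\calL$, put $E_i=\{v:(i,v)\in E\}$.
The witnesses are the listed words, and $E$ hits both words of a vertex $v$ exactly when $v\in E_4$ or $v\in E_2\cap E_3$.
Thus $E$ is an explanation if and only if
\begin{gather}
  u\in E_2\ \text{ or }\ v\in E_3\quad\text{for every edge }uv,\label{eq:edge}\\
  (E_2\cap E_3)\cup E_4=V.\label{eq:vertex}
\end{gather}

\noindent
\textbf{Forward direction.}
If $C$ is a vertex cover, then $E_2=E_3=C$ and $E_4=V\setminus C$ satisfy both conditions, and $|E|=|C|+|V|$.

\smallskip\noindent
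\textbf{Reverse direction.}
If $E$ is an explanation, then $C=E_2\cup E_3$ is a vertex cover by \eqref{eq:edge}, and \eqref{eq:vertex} gives
\[
  |E|=|E_2\cup E_3|+|E_2\cap E_3|+|E_4|\ \ge\ |C|+|V|.
\]
The shortest explanation therefore has size $\tau(H)+|V|$, which is at most $B$ exactly when $\tau(H)\le b$.
\qed
\end{proof}

\paragraph{Satisfiable states.}
As in \cite{zhuyang}, the target above empties a domain.
To avoid this, add a fresh symbol $\#$ to $\Sigma$, $D_1^0$, and $D_1$, and also accept $\#\bl\bl\bl$.
The current domains then contain a solution, while $\calL$ and the witnesses are unchanged.

\paragraph{The hypergraph theorem.}
Regard each listed word $x$ as the triple $\{(2,x_2),(3,x_3),(4,x_4)\}$, and replace its one blank entry by a new vertex that belongs to this triple only.
The result is a 3-uniform 3-partite hypergraph.
In a cover, a new vertex can be exchanged for either of the other members of its triple.
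The minimum cover size is therefore $|V|+\tau(H)$, which recovers the NP-hardness result cited in \cite{zhuyang}.

\medskip
The length in Theorem~\ref{thm:np} cannot be lowered unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}
For $n\le3$, one can find a minimum-weight explanation, or report that none exists, in polynomial time.
\end{proposition}

\begin{proof}
List the at most $|\Sigma|^2$ witnesses.
Since $(k,a)\notin\calL$, each carries at most two allowed labels.
If one carries none, there is no explanation.
If one carries exactly one, that label is forced.
The witnesses missed by the forced labels are the edges of a bipartite graph whose sides are the allowed labels at the two positions other than $k$.
It remains to find a minimum-weight vertex cover of this graph, which takes polynomial time for bipartite graphs with nonnegative weights \cite{schrijver}.
\qed
\end{proof}

\subsection{Exact optimization for small automata}

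The dynamic program of \cite[Theorem~3]{zhuyang} tracks the exact set of reachable states and tests at each step that this set is attained.
A superset serves equally well, so we keep the same costs and omit that test.
Set $w_{i,v}=+\infty$ for $(i,v)\notin\calL$, and for $S,T\subseteq Q$ define
\[
  c_i(S,T)=\sum_{v\in Y_i:\ \delta(S,v)\not\subseteq T} w_{i,v}.
\]
A \emph{corridor} is any sequence $S_0,\ldots,S_n$ of subsets of $Q$ with $S_0=\{q_0\}$ and $S_n\cap F=\emptyset$.
Its cost is $\sum_i c_i(S_{i-1},S_i)$.
Let $U=\sum_{i\neq k}|D_i^0\setminus D_i|$.

\begin{theorem}
If an explanation exists, its minimum weight equals the minimum cost of a corridor.
After $O(n|Q||\Sigma|)$ preprocessing, a minimum-weight explanation can be found in $O((U+n)4^{|Q|})$ time and $O(n2^{|Q|})$ working space, when weights and subsets of $Q$ are stored and operated on at unit cost.
\end{theorem}

\begin{proof}
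Given a corridor of finite cost, let $E\subseteq\calL$ consist of the labels it pays for.
The run of a witness missed by $E$ would lie in $S_i$ after $i$ letters, and so would end outside $F$.
Hence $E$ is an explanation, and its weight is the cost of the corridor.
Conversely, given an explanation $E$, let $S_i$ be the set of states reached from $q_0$ by the words of $Y_1\times\cdots\times Y_i$ that $E$ misses.
These sets form a corridor that pays only for labels in $E$.

A cheapest corridor is found from the recurrence
\[
  f_i(T)=\min_{S\subseteq Q}\bigl(f_{i-1}(S)+c_i(S,T)\bigr),
\]
where $f_0$ is $0$ at $\{q_0\}$ and $+\infty$ elsewhere, by minimizing $f_n(T)$ over $T\subseteq Q\setminus F$.
Preprocessing records the set $N_i(q)$ of successors of $q$ under the values of $Y_i$ that have infinite weight.
For fixed $i$ and $S$, fill the array $c_i(S,\cdot)$ as follows.
One pass writes $+\infty$ at each $T$ that does not contain $\bigcup_{q\in S}N_i(q)$, and $0$ elsewhere.
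For each remaining $v\in Y_i$, compute $\delta(S,v)$ and add its charges in one more pass.
Each pass takes $O(2^{|Q|})$ time, and there are $(U+n)2^{|Q|}$ passes in total.
One predecessor for each pair $(i,T)$ suffices to recover the corridor and hence $E$.
\qed
\end{proof}

These are the time and space bounds of \cite{zhuyang}, except that the preprocessing scans the unfolding instead of tabulating all sets $\delta(S,v)$.

\section{Comparison of Proofs}

\paragraph{The original proof.}
The proof of Theorem~\ref{thm:np} in \cite{zhuyang} has two stages.
A cited theorem supplies hard 3-partite hypergraphs, and an appendix translates their hyperedges into words.
Our whole proof is about as long as the second stage alone, and it needs no first stage.
What makes this possible is that the dummy value may occur inside accepted words.
A word then expresses a choice between two labels, in any two of the three free positions.

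\paragraph{Edge subdivision.}
With the same use of blanks, one could also build a proof on Poljak's subdivision \cite{poljak}.
That route needs two new labels and three words for every edge (Table~\ref{tab:compare}).
Moreover, the original vertices chosen by an explanation need not cover $H$, so the missed edges must be repaired and the repairs charged to the new labels.
In our proof, $E_2\cup E_3$ is a vertex cover for every explanation $E$, and no repair or exchange argument is needed.

\begin{table}[ht]
\centering
\caption{Two routes from a graph with vertex set $V$ and $m$ edges.}
\label{tab:compare}
\small
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lcccl}
\toprule
Route & Labels & Words & Optimum & Recovering a cover\\
\midrule
Edge subdivision & $|V|+2m$ & $3m$ & $m+\tau(H)$ & repair edge by edge\\
Theorem~\ref{thm:np} & $3|V|$ & $2|V|+m$ & $|V|+\tau(H)$ & take $E_2\cup E_3$\\
\bottomrule
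\end{tabular}
\end{table}

\section{Conclusion}

Graph vertex cover embeds directly in \Reg\ explanations on four variables.
Two positions hold the endpoints of the edges, and a third charges one unit for each vertex that is not chosen in both.
Inclusion--exclusion then gives the optimum $|V|+\tau(H)$, and with it the NP-completeness theorem of Zhu and Yang, without any result on hypergraphs.

\end{document}
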